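# Oracle Complexity of Lipschitz Abstract Convex Minimization and the Number of Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a set of 1-Lipschitz elementary functions on a compact subset of $[0,1]^n$, closed under addition of constants and multiplication by numbers in $[0,1]$. We determine how many abstract subgradients are needed, in the worst case, to minimize an $H$-convex function with accuracy $\varepsilon$. Up to factors polynomial in $n$ and $\ln(1/\varepsilon)$, both in the count and in the accuracy, the answer is the largest number of near-minimizers of a finite maximum of elementary functions that share no nearly active piece. If $H$ is convex, this number is bounded by the number of wells that such a maximum can have. If in addition the lower level sets of these maxima have at most $K$ components, then $O(Kn^2\ln(1/\varepsilon))$ subgradients suffice. For deterministic methods this order is best possible as $\varepsilon\to0$. Only oracle calls are counted.

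**Key words:** Abstract convexity, Cutting plane method, Global optimization, Helly number, Oracle complexity

## 1. Introduction

Abstract convexity replaces the affine minorants of convex analysis by the members of a set $H$ of elementary functions. The cutting plane method of Kelley [9] carries over to this setting [14]. Rubinov and Andramonov [16] implemented it for increasing star-shaped (ISSI) functions, with min-type functions as minorants, and proved convergence without a rate. For affine minorants the best methods reach accuracy $\varepsilon$ with about $n\ln(1/\varepsilon)$ subgradients [13]. How much of this efficiency survives without linearity, and which property of $H$ decides it?

We answer this question for every set $H$ of 1-Lipschitz functions on a compact subset of $[0,1]^n$ that is closed under the maps $h\mapsto\theta h+c$, $0\le\theta\le1$. Let $N_H(\varepsilon)$ be the worst-case number of subgradients used by the best deterministic method. Consider finite maxima of elementary functions, which are the objectives of the subproblems in [16]. Let $I_H(\delta)$ be the largest number of $\delta$-minimizers of such a maximum with no nearly active piece in common (Definition 3.1). With $\Lambda=\ln(2n/\varepsilon)$ and absolute constants $C,c>0$, we prove

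$$I_H(\varepsilon)-1\ \le\ N_H(\varepsilon)\ \le\ Cn^3\Lambda^4\,I_H\Big(\frac{c\,\varepsilon}{n\Lambda^2}\Big).$$

If $H$ is a convex set, such points lie in different wells of another finite maximum. For convex $H$, therefore, many subgradients can be necessary only if some subproblem has many wells.

The rate can be found precisely when the number of wells is bounded. If $H$ is convex and the lower level sets of finite maxima have at most $K$ components, then

$$N_H(\varepsilon)\le 1+Kn(n+1)\ln\lceil 2/\varepsilon\rceil .$$

For every $K$ and every $n\ge5$ we construct a set $H$ for which this order is attained as $\varepsilon\to0$. Thus, for convex $H$, connectedness of level sets alone gives linear convergence, and in the worst case the loss of linearity costs a factor of order $n$.

Earlier estimates in global optimization concern particular classes, such as Lipschitz functions [2, 19] or differences of convex functions [15]. Cutting at a deepest point, whose depth is controlled by a Helly number, is a known device. It was used by Basu and Oertel [4] for mixed-integer convex problems, by Rusciano [17] on Hadamard manifolds, and in exact learning [3]. Our algorithm is of this kind, and the main work lies in the two Helly-type theorems of Section 4.

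The number $K(n+1)$ occurs in Amenta's theorem [1] and its topological extension [8], where the components of intersections must be convex or contractible. Other topological Helly theorems bound the higher Betti numbers of intersections [6]. We need only the number of components, because convexity of $H$ replaces the other assumptions. For $K=1$, connectedness and convexity were combined in a related way in König's minimax theorem [10]. The random perturbation in Section 4 comes from graph algorithms [11, 12]. Section 6 uses a resisting oracle [13] and hides the minimizer in a branching space, as is done for negatively curved manifolds in [5, 7].

We count oracle calls only. The method knows $H$, the oracle may return any subgradient, and no bound is claimed for the work between calls.

## 2. Preliminaries

Throughout, $X$ is a nonempty compact subset of $[0,1]^n$. Lipschitz constants refer to the maximum norm $\|\cdot\|$. We take $0<\varepsilon\le1/2$ and put $\Lambda=\ln(2n/\varepsilon)$. We write $t_+=\max(t,0)$, denote by $\Delta_s$ the unit simplex in $\mathbb R^s$, and write $w\gg0$ if all coordinates of $w$ are positive.

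A *$\rho$-net* is a finite subset of $X$ that has a point within distance $\rho$ of each point of $X$. There is one with at most $\lceil1/\rho\rceil^n$ points.

DEFINITION 2.1. A nonempty set $H$ of 1-Lipschitz functions on $X$ is *admissible* if $\theta h+c\in H$ for all $h\in H$, $\theta\in[0,1]$ and $c\in\mathbb R$. The maximum of finitely many members of $H$ is called a *model*.

Any set of functions with a common Lipschitz constant on a compact subset of $\mathbb R^n$ generates an admissible set after a change of units.

DEFINITION 2.2. A function $h\in H$ is a *subgradient* of $f:X\to\mathbb R$ at $x$ if $h\le f$ on $X$ and $h(x)=f(x)$. An *oracle* for $f$ assigns to every $x\in X$ a subgradient of $f$ at $x$.

A function that has an oracle is $H$-convex and 1-Lipschitz. We consider the problem

$$f(x)\longrightarrow\min\quad\text{subject to}\quad x\in X. \tag{1}$$

A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le\min f+\varepsilon$.

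DEFINITION 2.3. $N_H(\varepsilon)$ is the least $N$ for which some deterministic method, given $X$, $H$ and $\varepsilon$, returns an $\varepsilon$-solution of (1) after at most $N$ calls, for every $f$ and every oracle for $f$.

## 3. Independent minima and wells

From now on $H$ is admissible.

DEFINITION 3.1. Let $\delta>0$. Points $x_1,\dots,x_s\in X$ are *$\delta$-independent minima* of a model $f=\max_j h_j$ if

(i) $f\ge0$ on $X$, and $f(x_i)\le\delta$ for all $i$;

(ii) the sets $A_i=\{j:h_j(x_i)>-4\delta\}$ are pairwise disjoint.

The largest possible $s$, over all models, is denoted by $I_H(\delta)$.

Each $A_i$ contains an index $j$ with $h_j(x_i)\ge0$. Hence the points are at least $4\delta$ apart, and $1\le I_H(\delta)<\infty$. Since models can be scaled down, $I_H$ is nonincreasing.

PROPOSITION 3.1. *$N_H(\varepsilon)\ge I_H(\varepsilon)-1$. A randomized method that makes at most $T$ calls and succeeds on every instance with probability at least $1/2$ has $T\ge I_H(\varepsilon)/2-1$.*

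Proof: Let $x_1,\dots,x_s$, with $s\ge2$, be $\varepsilon$-independent minima of $f=\max_jh_j$. Put $f_i=\max_{j\notin A_i}h_j$. Then $f_i\le f$ and $\min f_i\le-4\varepsilon$.

For each $x$ choose $j(x)$ with $h_{j(x)}(x)=f(x)$. If $j(x)\notin A_i$, then $h_{j(x)}$ is a subgradient of $f_i$ at $x$, and we let the oracle for $f_i$ return it. In this case $f_i(x)\ge0$, so $x$ is not an $\varepsilon$-solution for $f_i$.

Run a method with the answers $h_{j(x)}$. The indices $j(x)$ of its $T$ queries and of its output meet at most $T+1$ of the sets $A_i$. For every other $i$ the method runs identically on $f_i$ and fails. This proves the first claim. For the second, fix the random choices of the method and take $i$ uniformly at random. □

DEFINITION 3.2. Let $\delta\ge0$. A *$\delta$-well* of a model $f$ is a connected component of $\{x\in X:f(x)\le\delta\}$ that contains a point where $f\le0$. The supremum of the number of $\delta$-wells, over all models, is denoted by $K_H(\delta)$.

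In particular, $K_H(0)\le K$ means that every lower level set of every model has at most $K$ components.

LEMMA 3.1. *Let $H$ be convex, $h_1,\dots,h_m\in H$ and $z^1,\dots,z^s\in\mathbb R^m$. Then*

$$F(x)=\min_{\nu\in\Delta_s}\ \max_j\Big(h_j(x)-\sum_i\nu_iz^i_j\Big) \tag{2}$$

*is a model.*

Proof: By linear programming duality, $F(x)$ is the maximum of $\sum_j\lambda_jh_j(x)-c$ over the polyhedron

$$\Big\{(\lambda,c):\ \lambda\in\Delta_m,\ \ c\ge\sum_j\lambda_jz^i_j\ \text{ for all } i\Big\}.$$

This polyhedron does not depend on $x$, and the maximum is attained at one of its finitely many vertices. Each function $\sum_j\lambda_jh_j-c$ belongs to $H$. □

PROPOSITION 3.2. *If $H$ is convex, then $I_H(\delta)\le K_H(\delta)$ for all $\delta>0$.*

Proof: Let $x_1,\dots,x_s$ be $\delta$-independent minima of $\max_jh_j$. Define $F$ by (2) with $z^i_j=h_j(x_i)$. Then $F(x_i)\le0$ for all $i$.

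Suppose that $F(x)\le\delta$, and let $\nu$ attain the minimum in (2). There is an index $j$ with $h_j(x)\ge0$, and every such index satisfies $\sum_i\nu_ih_j(x_i)\ge-\delta$. Hence $j$ belongs to some $A_i$, and

$$-\delta\le\nu_i\delta-4\delta(1-\nu_i),$$

that is, $\nu_i\ge3/5$. Only one $i$ can have this property. Therefore the closed sets

$$\{x:\ F(x)\le\delta,\ \max_{j\in A_i}h_j(x)\ge0\},\qquad i=1,\dots,s,$$

form a partition of $\{F\le\delta\}$. The $i$th set contains $x_i$, so the points $x_i$ lie in different $\delta$-wells of $F$. □

## 4. Systems of elementary inequalities

We now show that an inconsistent system $h_j(x)\le0$ has a small inconsistent subsystem unless some model has many minima. The following lemma is known [11, 12], and we include its short proof.

LEMMA 4.1. *Let $a_1,\dots,a_m$ be real numbers and $\xi_1,\dots,\xi_m$ independent exponential random variables with mean one. For every integer $k\ge1$, the probability that more than $k$ of the numbers $a_j+\xi_j$ lie within $1$ of the largest is at most $e^{-k/3}$.*

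Proof: We may assume $m>k$. Condition on the set of indices of the $k$ largest numbers and on the values of all the others. Let $t$ be the largest of these other values. The top $k$ numbers are then independent, and each is distributed as $\max(t,a_j)$ plus an exponential variable. The event requires all of them to be at most $t+1$. Its probability is at most $(1-1/e)^k\le e^{-k/3}$. □

THEOREM 4.1. *There are absolute constants $C_0,c>0$ with the following property. If $h_1,\dots,h_m\in H$ and $\max_jh_j\ge\varepsilon/2$ on $X$, then $\max_{j\in J}h_j>0$ on $X$ for some set $J$ with*

$$|J|\le C_0\,n^2\Lambda^3\,I_H\Big(\frac{c\,\varepsilon}{n\Lambda^2}\Big).$$

Proof: If some $h_j$ is positive on all of $X$, we are done. Otherwise $h_j\le1$ on $X$ for all $j$. For each point of an $(\varepsilon/4)$-net keep one function that is at least $\varepsilon/2$ there, and discard the others. We may thus assume

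$$m\le\lceil4/\varepsilon\rceil^n,\qquad \varepsilon/4\le\max_jh_j\le1\ \text{ on } X.$$

*First we perturb the system so that few functions are nearly active at any point.* Put

$$a=\frac\varepsilon{12},\qquad p=1+n\ln\lceil4/\varepsilon\rceil,\qquad\sigma=\frac1{4p}.$$

Let $S$ be a smallest $(\sigma a/2)$-net and $k=\lceil3+3\ln|S|\rceil$. Both $p$ and $k$ are $O(n\Lambda)$. With $\xi_j$ as in Lemma 4.1, let

$$g_j=e^{\xi_j/p-1}h_j,\qquad g=\max_jg_j.$$

The probability that some $\xi_j$ exceeds $p$ is at most $me^{-p}\le1/e$. For each $y\in S$ apply Lemma 4.1 to the numbers $p\ln h_j(y)$ with $h_j(y)>0$. The probability that, for some $y\in S$, more than $k$ indices satisfy $g_j(y)\ge e^{-1/p}g(y)$ is at most $|S|e^{-k/3}\le1/e$. Fix an outcome in which neither event occurs. Then $g_j\in H$ and $a\le g\le1$ on $X$.

For $x\in X$ put

$$A(x)=\{j:\ g_j(x)\ge(1-\sigma)g(x)\}.$$

If $y\in S$ is within $\sigma a/2$ of $x$ and $j\in A(x)$, then

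$$g_j(y)\ge(1-\sigma)g(y)-\sigma a\ge(1-2\sigma)g(y)\ge e^{-1/p}g(y).$$

Hence $1\le|A(x)|\le k$ for every $x\in X$.

*Next we build the subsystem by passing through the levels of $g$.* Let $\tau=\sigma/5$ and $t_r=a(1+\tau)^r$. Let $R$ be the least integer with $t_R>1$. Then $R\ge1/\tau$ and $R=O(n\Lambda^2)$. Put

$$\delta=\frac a{16R},\qquad b_r=\frac a2-4\delta r.$$

Note that $\delta\le\tau a$ and $b_R=a/4$. We construct sets $J_0\subset\dots\subset J_R$ such that every $x\in X$ satisfies

$$g(x)\ge t_r\quad\text{or}\quad g_j(x)\ge b_r\ \text{ for some } j\in J_r. \tag{3}$$

For $r=0$ take $J_0=\emptyset$. Given $J_r$, consider

$$E=\{x\in X:\ g(x)<t_{r+1},\ \ g_j(x)<b_{r+1}\text{ for all } j\in J_r\}.$$

Choose a maximal family $x_1,\dots,x_s\in E$ whose sets $A(x_i)$ are pairwise disjoint, and put

$$J_{r+1}=J_r\cup A(x_1)\cup\dots\cup A(x_s).$$

Points outside $E$ already satisfy (3) for $r+1$. If $x\in E$, maximality gives an index $j\in A(x)\cap J_{r+1}$, and $g_j(x)\ge(1-\sigma)a\ge b_{r+1}$. So (3) holds for $r+1$.

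To bound $s$, consider the functions

$$\varphi_j=\frac{\delta}{\tau t_r}(g_j-t_r)\quad(1\le j\le m),\qquad\psi_j=g_j-b_r\quad(j\in J_r).$$

They belong to $H$, and by (3) their maximum is nonnegative on $X$. At each $x_i$ we have $\varphi_j<\delta$ and $\psi_j<-4\delta$. If $j\notin A(x_i)$, then

$$g_j(x_i)<(1-\sigma)(1+\tau)t_r\le(1-4\tau)t_r,$$

so $\varphi_j(x_i)<-4\delta$. Thus $x_1,\dots,x_s$ are $\delta$-independent minima of this model, and $s\le I_H(\delta)$.

Since $g\le1<t_R$, property (3) gives $\max_{j\in J_R}g_j>0$ on $X$. The same then holds for the functions $h_j$. Finally, $|J_R|\le Rk\,I_H(\delta)$, where $Rk=O(n^2\Lambda^3)$ and $\delta\ge c\varepsilon/(n\Lambda^2)$. □

When the number of wells is bounded at all depths, the logarithms and the margin can be removed.

THEOREM 4.2. *Let $H$ be convex and $K_H(0)\le K$, where $K$ is a positive integer. If $h_1,\dots,h_m\in H$ and $\max_jh_j>0$ on $X$, then $\max_{j\in J}h_j>0$ on $X$ for some $J$ with $|J|\le K(n+1)$.*

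Proof: We may assume that $m\ge2$ and that no function can be omitted. We must show that $m\le K(n+1)$. Define $z,q:X\to\mathbb R^m_+$ by

$$z_j(x)=h_j(x)_+,\qquad q_j(x)=z_j(x)^2.$$

The compact set $q(X)$ does not contain the origin. Since no function can be omitted, it meets every coordinate axis.

We claim that for $w\gg0$ the function $\Phi(z)=\sum_jw_jz_j^2$ has at most $K$ minimizers on $z(X)$. Suppose that $z^1,\dots,z^{K+1}$ are distinct minimizers, and define $F$ by (2). Then $F(x)\le0$ if and only if

$$0\le z(x)\le\sum_i\nu_iz^i\quad\text{for some }\nu\in\Delta_{K+1}.$$

The function $\Phi$ is strictly convex and strictly increasing on $\mathbb R^m_+$, and $\Phi(z(x))$ is not below the minimum. So $\nu$ must be a vertex of the simplex, and $z(x)$ must be the corresponding $z^i$. The continuous map $z$ therefore takes exactly $K+1$ values on $\{F\le0\}$. By Lemma 3.1 this contradicts $K_H(0)\le K$, and the claim follows.

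The set $Y=\operatorname{conv}q(X)+\mathbb R^m_+$ is closed and convex, and $0\notin Y$. Take $u\in\Delta_m$ with $u\gg0$, and let $y=tu$ be the first point of $Y$ on the ray through $u$. There is a nonzero $w\ge0$ with $\langle w,y\rangle\le\langle w,y'\rangle$ for all $y'\in Y$. Since $\langle w,y\rangle>0$ and $Y$ meets every axis, $w\gg0$. Hence $y$ is a convex combination of minimizers of $\langle w,\cdot\rangle$ on $q(X)$. By the claim there are at most $K$ of them.

It follows that the image of the Lipschitz map

$$X^K\times\Delta_K\to\Delta_m,\qquad(x_1,\dots,x_K,\nu)\mapsto\frac{\sum_i\nu_iq(x_i)}{\sum_{i,j}\nu_iq_j(x_i)},$$

contains the relative interior of $\Delta_m$. Lipschitz maps do not increase Hausdorff dimension, so $m-1\le Kn+K-1$. □

## 5. Algorithm

The method keeps a finite set of candidates and calls the oracle where the least favourable answer removes the most of them. It needs no estimate of $I_H$ or $K_H$.

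ALGORITHM 1. Method of deepest points

*Step 0.* Let $S_0$ be an $(\varepsilon/2)$-net with at most $\lceil2/\varepsilon\rceil^n$ points. Put $k:=0$.

*Step 1.* Choose $x_k\in X$ maximizing the integer-valued function

$$d_k(x)=\min_{h\in H}\big|\{y\in S_k:\ h(y)\ge h(x)-\varepsilon/2\}\big|.$$

*Step 2.* Obtain a subgradient $h_k$ of $f$ at $x_k$, and put

$$S_{k+1}=\{y\in S_k:\ h_k(y)<f(x_k)-\varepsilon/2\}.$$

*Step 3.* If $S_{k+1}$ is empty, return the best of $x_0,\dots,x_k$. Otherwise put $k:=k+1$ and go to Step 1.

THEOREM 5.1. *Let $H$ be admissible, and let $\delta=c\varepsilon/(n\Lambda^2)$ with $c$ from Theorem 4.1. Algorithm 1 returns an $\varepsilon$-solution of (1). With an absolute constant $C$, the number of its oracle calls is at most*

(a) *$Cn^3\Lambda^4I_H(\delta)$;*

(b) *$Cn^3\Lambda^4K_H(\delta)$, if $H$ is convex;*

(c) *$1+Kn(n+1)\ln\lceil2/\varepsilon\rceil$, if $H$ is convex and $K_H(0)\le K$.*

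Proof: Let $D$ be the bound on $|J|$ from Theorem 4.1 or, in case (c), from Theorem 4.2. We show that $d_k(x_k)\ge|S_k|/D$.

Suppose not. For each $x\in X$ take a function $h$ attaining $d_k(x)$, and put

$$h^x=h-h(x)+\varepsilon/2+\eta_x.$$

If $\eta_x>0$ is small enough, $h^x$ is positive at fewer than $|S_k|/D$ points of $S_k$. The open sets $\{h^x>\varepsilon/2\}$ cover $X$, so finitely many of them do. By the choice of $D$, at most $D$ of the sets $\{h^x>0\}$ cover $X$. But these cannot cover $S_k$, a contradiction.

Hence $|S_{k+1}|\le(1-1/D)|S_k|$, and the algorithm stops after at most $1+D\ln|S_0|$ calls. This gives (a) and (c). Part (b) follows from (a) and Proposition 3.2.

Finally, let $y\in S_0$ be within $\varepsilon/2$ of a minimizer of $f$. If $y$ is removed at iteration $k$, then

$$f(x_k)\le h_k(y)+\varepsilon/2\le f(y)+\varepsilon/2\le\min f+\varepsilon.\qquad□$$

Together with Proposition 3.1, this proves the two-sided estimate of the Introduction. In particular it determines the exponent of the complexity.

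COROLLARY 5.1. *For every admissible $H$,*

$$\limsup_{\varepsilon\to0}\frac{\ln(1+N_H(\varepsilon))}{\ln(1/\varepsilon)}=\limsup_{\delta\to0}\frac{\ln I_H(\delta)}{\ln(1/\delta)}.$$

*The exponent is the same for randomized methods that succeed with probability at least $1/2$.*

## 6. Sharpness of the linear rate

THEOREM 6.1. *For all integers $n\ge5$ and $K\ge1$ there is a convex admissible set $H$ on $X=[0,1]^n$ with $K_H(0)\le K$ and*

$$\liminf_{\varepsilon\to0}\frac{N_H(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{Kn^2}{128}.$$

We build a tree of pyramids. Finding the way out of one pyramid will take about $n^2$ calls and will improve the accuracy only by a constant factor.

Let $d$ be the largest even integer with $2d+1\le n$, so that $d\ge n/4$. Put $Q=d^2/2$ and $M=d\,2^d\le4^d$. Consider the pyramid

$$P=\{y\in\mathbb R^d:\ 0\le y_i\le y_d\le1\text{ for all } i\}$$

with apex $0$ and base $B=\{y\in P:y_d=1\}$. On $P$ we have $\|y\|=y_d$.

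LEMMA 6.1. *There are distinct points $p_1,\dots,p_M\in B$, a number $\mu\in(0,1]$, and a rule for answering any $Q$ successive points of $P$, with the following properties. The answer to $y$ is a 1-Lipschitz linear function $l$ with $l(y)\ge\mu y_d$. At every moment there is a point $p_j$ at which all answers given so far are negative.*

Proof: We construct points of $B$ in generations $0,1,\dots,d$. Generation 0 has $d$ points, and each point has two children in the next generation. Any $d$ points of one generation will form a basis of $\mathbb R^d$.

For such a basis $A$, let $\lambda_v$ $(v\in A)$ be the dual basis, and put

$$l_{A,v}(y)=\lambda_v(y)-\frac{y_d}{2d}.$$

This function is negative on $A\setminus\{v\}$. Since $\sum_v\lambda_v(y)=y_d$, for every $y\in P$ some $v\in A$ satisfies $l_{A,v}(y)\ge y_d/(2d)$.

Choose each generation in general position. Take the children so close to their parents that each of the finitely many functions $l_{A,v}$ already defined is negative at a child whenever it is negative at the parent. The last generation is $p_1,\dots,p_M$.

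The rule starts with $A$ equal to generation 0 and answers $d/2$ points by functions $l_{A,v}$ as above. It then selects $d/2$ members of $A$ that were not used as $v$, replaces $A$ by the set of their children, and repeats. This can be done $d$ times. At every moment, all answers are negative at an unused member of the current set $A$ and at its descendants. It remains to multiply all the functions $l_{A,v}$ by a common small positive number. □

For each finite word $u$ over $\{1,\dots,M\}$ take a copy $P_u$ of $P$, with distances multiplied by $16^{-|u|}$. Identify the apex $o_{uj}$ of $P_{uj}$ with the point $p_j$ of $P_u$, and call this point a *junction*. Denote the apex of the first copy by $o$.

Any two points are joined by a unique simple broken line with at most one segment in each copy. Its length defines a metric $\rho$. Let $W$ be the completion of this space. It is compact and has one additional point for each infinite word, and the broken lines extend to these points. Let $W_u$ be the closure of the union of the copies $P_v$ over all words $v$ beginning with $u$.

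Call a continuous function on $W$ *convex* if it is convex along each of these broken lines, parametrized by length. Its lower level sets are connected.

We use the following standard fact. If a continuous surjection between compact metric spaces has connected fibres, then the preimage of every closed connected set is connected.

LEMMA 6.2. *There is a Lipschitz map $\pi$ of the cube $\Omega=[-1,1]^n$ onto $W$ that has connected fibres and maps $\partial\Omega$ to $o$.*

Proof: Write $x=(a,z,t)$ with $a\in\mathbb R^d$ and $z\in\mathbb R^{d-1}$. The block $t$ has at least two coordinates. Choose $M$ disjoint closed cubes of side $1/8$ in $[-1/2,1/2]^d$, and a Lipschitz map $p:\mathbb R^d\to B$ equal to $p_j$ on the $j$th cube. Let $\Omega_j$ be the product of the $j$th cube with $[-1/16,1/16]^{n-d}$.

Let $\chi$ be a nondecreasing Lipschitz function on $\mathbb R$ that vanishes on $[-1/4,1/4]$ and has $\chi(\pm1/2)=\pm1$. Define $b(a,z)\in B$ by letting its $i$th coordinate, for $i<d$, be the point of $[0,1]$ nearest to $p(a)_i+\chi(z_i)$. Put

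$$\pi_0(x)=\min(1,\,2-2\|x\|)\,b(a,z).$$

This is a Lipschitz map of $\Omega$ into $P$. It vanishes exactly on $\partial\Omega$ and equals $p_j$ on $\Omega_j$.

Take $y\in B$ and $0<s\le1$, and put $R=1-s/2$. The compact set

$$G=\{(a,z)\in[-R,R]^{2d-1}:\ b(a,z)=y\}$$

has a nonempty box as its section over each $a\in[-R,R]^d$, so it is connected. The fibre $\pi_0^{-1}(sy)$ projects onto $G$, and each of its sections is a cube in the $t$-space or the boundary of such a cube. Hence $\pi_0$ is onto and has connected fibres.

Repeat the arrangement of the cubes $\Omega_j$ inside each of them, with ratio $1/16$, to obtain nested cubes $\Omega_u$. On $\Omega_u\setminus\bigcup_j\operatorname{int}\Omega_{uj}$ let $\pi$ be the rescaled copy of $\pi_0$ with values in $P_u$. Send the point of $\Omega$ determined by an infinite word to the corresponding point of $W$. The maps obtained by stopping at a finite depth all have the Lipschitz constant of $\pi_0$, and they converge uniformly to $\pi$. So $\pi$ is Lipschitz.

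The fibre over a junction is a copy of $\pi_0^{-1}(p_j)\setminus\operatorname{int}\Omega_j$. It is connected because $\pi_0^{-1}(p_j)$ and $\partial\Omega_j$ are connected. Every other fibre is a single point or a copy of a fibre of $\pi_0$. □

Proof of Theorem 6.1: Cut $X$ into $K$ parallel slabs. Let $\pi_i$ be an affine bijection of the $i$th slab onto $\Omega$, followed by $\pi$. Let $H$ consist of all 1-Lipschitz functions on $X$ that, on each slab, have the form $\varphi_i\circ\pi_i$ with $\varphi_i$ convex on $W$. This set is admissible, convex and closed under finite maxima. By Lemma 6.2, a lower level set of a member of $H$ meets each slab in a connected or empty set. Hence $K_H(0)\le K$.

*Two families of convex functions.* Put $r_u(w)=16^{|u|}\rho(w,o_u)$. Define

$$e_u=\begin{cases}(1-r_u)_+&\text{on } W_u,\\ 1+r_u&\text{elsewhere,}\end{cases}$$

and, for a 1-Lipschitz linear function $l$,

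$$c_{u,l}=\begin{cases}l_+&\text{on } P_u,\\ l(p_j)+r_u-1&\text{on } W_{uj},\text{ if } l(p_j)>0,\\ 0&\text{elsewhere.}\end{cases}$$

These functions are nonnegative, have Lipschitz constant $16^{|u|}$, and are convex on each copy of $P$. At a junction, each of them either vanishes or grows at the full rate $16^{|u|}$ along every segment entering one of the two adjacent copies. In both cases its derivative along a broken line cannot jump down there. So these functions are convex on $W$.

We always have $c_{u,l}\le r_u$. Let $w\in W_u$, and let $y$ be the point of $P_u$ nearest to $w$. From the definition,

$$l(y)\ge\mu y_d\quad\Longrightarrow\quad c_{u,l}(w)\ge\mu\,r_u(w). \tag{4}$$

*The resisting strategy on $W$.* Put $a_u=51^{-|u|}$. The strategy keeps a word $u$, initially empty, and a convex function $\varphi$, initially $e_u$. It works in stages of $Q$ queries.

At the $i$th query $w$ of a stage, it passes the point of $P_u$ nearest to $w$ to the rule of Lemma 6.1 and receives $l$. It then sets

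$$\varphi:=\max\big(\varphi,\ a_u\mu^{\,i-Q-1}c_{u,l}\big)$$

and reports $\varphi$. After the $Q$th query it chooses $j$ such that all answers of the stage are negative at $p_j$. It sets $\varphi:=\max(\varphi,a_{uj}e_{uj})$, replaces $u$ by $uj$, and restarts the rule.

We check that the value of $\varphi$ at a query never changes after it has been reported. Assume inductively that the queries of earlier stages lie outside $W_u$. The functions $c_{u,l}$ vanish outside $W_u$, so they do not affect queries there. If the $i$th query $w$ of the present stage lies in $W_u$, then (4) gives

$$\varphi(w)\ge a_u\mu^{\,i-Q}r_u(w).$$

Since $c_{u,l}\le r_u$, no function added at a later query of the stage exceeds this value at $w$.

Using also $\varphi\ge a_ue_u$ and $\max(r,1-r)\ge(1+r)/3$, we see that every query $w$ answered so far satisfies

$$\varphi(w)\ge a_u(1+r_u(w))/3. \tag{5}$$

We have $e_{uj}\le1+r_{uj}\le17(1+r_u)$ and $17a_{uj}=a_u/3$. So the change at the end of the stage does not affect these values either. A query of the stage lying in $W_{uj}$ would have produced an answer that is positive at $p_j$. Hence there is no such query, and the induction is complete.

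At every moment $\varphi$ has three further properties.

1. It has Lipschitz constant $\mu^{-Q}$, since $a_u16^{|u|}\le1$.
2. $\varphi(o)=1$, since $c_{u,l}(o)=0$ and $a_ue_u(o)\le(17/51)^{|u|}$.
3. $\min\varphi=0$. Indeed, the functions of earlier stages vanish on $W_u$. Those of the present stage, including $e_u$, vanish at a point $p_j\in P_u$ where all its answers are negative.

*Conclusion.* Fix an integer $T\ge1$ and run a separate copy of the strategy for each slab. When a copy has completed $T$ stages, replace its function $\varphi_i$ by $\max(\varphi_i,51^{-T})$ and keep it fixed from then on. By (5) this changes no reported value, and every query receives a value of at least $51^{-T}$.

By properties 1 and 2 there is a number $L$, depending only on $n$ and $K$, such that the function $f$ equal to $L^{-1}\varphi_i\circ\pi_i$ on the $i$th slab always belongs to $H$.

Take a deterministic method, which we may assume never repeats a query. When it queries $x$, choose a slab $i$ containing $x$, pass $\pi_i(x)$ to the strategy of that slab, and answer with the current $f$. Treat the output of the method as one more query. The function $f$ only increases and keeps its values at past queries. So every answer is a subgradient of the final $f$.

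If the method makes at most $KQT-2$ calls, some copy has not completed $T$ stages. Then $\min f=0$, while the value at the output is at least $51^{-T}/L$. Hence

$$N_H(\varepsilon)\ge KQT-1\quad\text{whenever}\quad 51^{-T}>L\varepsilon.$$

Since $Q\ge n^2/32$ and $\ln51<4$, the theorem follows. □

## 7. Examples

EXAMPLE 7.1. *ISSI functions.* We work in the translated cube $[1,2]^n$. Let $H$ be the admissible set generated by the functions $\min(\min_il_ix_i,\,c)$ of [16], with $0<l_i\le1$.

These functions are increasing and 1-Lipschitz. Hence for two $\delta$-independent minima $x,x'$, the difference $x-x'$ has one coordinate at least $4\delta$ and another at most $-4\delta$. The corresponding vectors $(x_i-x_n)_{i<n}$ are therefore at least $4\delta$ apart, and

$$I_H(\delta)\le\big(1+1/(2\delta)\big)^{n-1}.$$

Now let $X=\{x\in[1,2]^n:\sum_ix_i=3n/2\}$. For $y$ in a $\delta$-net put

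$$h_y(x)=\min(\min_ix_i/y_i,\,1)-1+\delta.$$

On $X$ we have $h_y(x)\le\delta-\|x-y\|/(2n)$ and $0\le\max_yh_y\le\delta$. So any points of $X$ that are $20n\delta$ apart are $\delta$-independent minima. Corollary 5.1 gives the exponent $n-1$, as one expects from grid search.

EXAMPLE 7.2. *Convexity of $H$ cannot be dropped from Theorem 5.1 (b) and (c).* Let $m\ge2$ and $G=\{1/m,2/m,\dots,1\}$. Let $X\subset[0,1]^3$ be the union of the sets

$$\{x_1\in G,\ x_3=0\},\qquad\{x_2\in G,\ x_3=1\},\qquad\{x_1,x_2\in G\}.$$

For $a\in G$ put

$$u_a(x)=\max\big(\mathbf 1_{x_1=a}\min(1,2-2x_3),\ \mathbf 1_{x_2=a}\min(1,2x_3)\big).$$

These functions are $m$-Lipschitz on $X$, and $\max_au_a=1$. Let $H$ be the admissible set generated by the functions $u_a/m$.

Every point of $X$ can be joined to some point $(a,a,0)$ without increasing any of the functions. The points $(a,a,0)$ and $(b,b,0)$ are joined by a path on which only $u_a$ and $u_b$ are nonzero. Hence all lower level sets of models are connected. However, the points $(a,a,0)$ are $1/(4m)$-independent minima of $\max_a(u_a-1)/m$. So $N_H(1/(4m))\ge m-1$.

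Our last example gives a rate by counting wells. Vavasis [18] obtained the dependence $\varepsilon^{-k/2}$ for minimizing one quadratic function with $k$ negative eigenvalues over a polytope, by subdividing the space of its concave variables. The same exponent holds for the oracle complexity of nonsmooth suprema in which the concave directions change from point to point and from piece to piece. Below, $|\cdot|$ is the Euclidean norm or the corresponding operator norm.

PROPOSITION 7.1. *Let $X$ be convex, and let $G$ be a convex set of 1-Lipschitz $C^2$ functions on $[0,1]^n$. Suppose there are $\beta,\kappa>0$ such that, for all $g\in G$ and all $x,y$,*

$$|\nabla^2g(x)|\le\beta,\qquad|\nabla^2g(x)-\nabla^2g(y)|\le\beta|x-y|,$$

*and $\nabla^2g(x)$ has at most $k$ eigenvalues smaller than $\kappa$. Then the admissible set $H$ generated by $G$ satisfies*

$$N_H(\varepsilon)\le C(n,\beta,\kappa)\,\varepsilon^{-k/2}\Lambda^{k+4}.$$

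Proof: The set $H$ is convex. By Theorem 5.1 (b) it suffices to show that $K_H(\delta)=O(\delta^{-k/2})$ for $0<\delta\le1$.

Take a model $\max_j(\theta_jg_j+c_j)$ with at least two $\delta$-wells. Omit the terms with $\theta_j=0$ and divide each other term by $\theta_j$. This keeps the lower level set at $0$ and does not enlarge the one at $\delta$, so the number of wells does not decrease. We may therefore assume that the model is $f=\max_j(g_j+c_j)$ with $g_j\in G$.

In each well choose a minimizer $z$ of $f$. It is a local minimizer on $X$. By the minimax theorem, some convex combination $q_z$ of the pieces active at $z$ satisfies

$$\langle\nabla q_z(z),x-z\rangle\ge0\quad\text{for all } x\in X.$$

Moreover $q_z\le f$, $q_z(z)=f(z)$, and $q_z$ differs by a constant from a member of $G$.

Let $z,z'$ be the points chosen in two wells, and let $v=z'-z$. Every piece is nonpositive at $z$ and $z'$, so $f\le\beta|v|^2/8$ on the segment between them. Since $f$ exceeds $\delta$ somewhere on this segment, $|v|^2>8\delta/\beta$.

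Divide the chosen points into groups, whose number depends only on $n,\beta,\kappa$, so that within a group the points differ by at most $\kappa/(4\beta)$ and the matrices $\nabla^2q_z(z)$ by at most $\kappa/4$. Fix a group and one of its matrices $A$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalues below $\kappa$.

Take $z,z'$ in the group with $f(z')\le f(z)$. Then $q_z(z')\le q_z(z)$, and Taylor's formula gives $\langle\nabla^2q_z(\xi)v,v\rangle\le0$ at some point $\xi$ of the segment. Therefore

$$\kappa|v|^2-(\kappa+\beta)|\Pi v|^2\le\langle Av,v\rangle\le\kappa|v|^2/2,$$

and

$$|\Pi v|^2\ge\frac{4\kappa\delta}{\beta(\kappa+\beta)}.$$

The projections of the points lie in a bounded subset of a space of dimension at most $k$. So each group has $O(\delta^{-k/2})$ points. □

The eigenvalue condition holds, for instance, if the $k+1$ smallest eigenvalues of each Hessian have sum at least $(k+1)\kappa$. This requirement is convex and singles out no subspace.

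The exponent $k/2$ cannot be lowered. Let $X=[0,1]^n$, write $x=(x',x'')$ with $x'\in[0,1]^k$, and let $G$ be the convex hull of the functions

$$g_a(x)=\frac{|x''|^2-|x'-a|^2}{2n},\qquad a\in[0,1]^k.$$

Take the model $\max_a(g_a+\delta)$, with $a$ running over a Euclidean $\sqrt\delta$-net of $[0,1]^k$. Any points $(x',0)$ at Euclidean distance at least $2\sqrt{10n\delta}$ from each other are $\delta$-independent minima of this model. Proposition 3.1 then gives a lower bound of order $\varepsilon^{-k/2}$.
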